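# A Two-Sided Kernel Bound and a Short Proof of the Positivity Trichotomy for Sinkhorn Divergences on Finite Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_\varepsilon$ be the Sinkhorn divergence of a real symmetric $n\times n$ cost matrix $C$ at regularization $\varepsilon>0$, and let $K=(e^{-C_{ij}/\varepsilon})$. Eriksson (2026) showed that $S_\varepsilon$ is positive off the diagonal, is non-negative with off-diagonal zeros, or takes negative values, according as the least eigenvalue of $K$ is positive, zero, or negative. His proof of the converse direction computes and diagonalizes the Hessian of $S_\varepsilon$.

We give a proof that avoids this computation. If non-negative vectors $u,v$ make $\operatorname{diag}(u)K\operatorname{diag}(v)$ a coupling of $\alpha$ and $\beta$, and $u_\alpha,u_\beta$ are the symmetric Sinkhorn scalings, then

$$\frac{\varepsilon}{2}(u_\alpha-u_\beta)^\top K(u_\alpha-u_\beta)\;\le\;S_\varepsilon(\alpha,\beta)\;\le\;\frac{\varepsilon}{2}(u-v)^\top K(u-v).$$

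The left inequality is known. The right one follows from the same elementary estimate, with the cross term and the self terms exchanging roles. It turns any vector $w$ with $w^\top Kw<0$ into an explicit pair of measures with negative divergence. The two bounds give the trichotomy and, for positive semidefinite $K$, the zero-locus with its flat segments. Together with the smoothness of $S_\varepsilon$, they give a direction of negative curvature at every strictly positive measure whenever $K$ has a negative eigenvalue.

*2020 Mathematics Subject Classification.* Primary 49Q22; Secondary 15B48.

*Key words and phrases.* Sinkhorn divergence, Gibbs kernel, matrix scaling, Gibbs' inequality.

## 1. Introduction

Fix $n\ge2$, a real symmetric $n\times n$ matrix $C$, and $\varepsilon>0$. Write $\Delta_n$ for the set of probability vectors in $\mathbb R^n$ and $\Delta_n^+$ for the strictly positive ones. Let $\Pi(\alpha,\beta)$ be the set of non-negative matrices with row sums $\alpha$ and column sums $\beta$. With the convention $0\log0=0$, the entropic transport cost is

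$$\mathrm{OT}_\varepsilon(\alpha,\beta):=\min_{\pi\in\Pi(\alpha,\beta)}\Big\{\langle C,\pi\rangle+\varepsilon\sum_{i,j}\pi_{ij}\log\frac{\pi_{ij}}{\alpha_i\beta_j}\Big\},\tag{1}$$

and the *Sinkhorn divergence* [3, 2] is

$$S_\varepsilon(\alpha,\beta):=\mathrm{OT}_\varepsilon(\alpha,\beta)-\tfrac12\mathrm{OT}_\varepsilon(\alpha,\alpha)-\tfrac12\mathrm{OT}_\varepsilon(\beta,\beta).\tag{2}$$

Its sign is governed by the Gibbs kernel and the associated quadratic form,

$$K:=\big(e^{-C_{ij}/\varepsilon}\big)_{i,j=1}^n,\qquad Q(w):=w^\top Kw.\tag{3}$$

Feydy et al. [2] proved that $K\succ0$ makes $S_\varepsilon$ positive off the diagonal. Séjourné et al. [8, Section 4.4] bounded $S_\varepsilon$ from below by a squared kernel norm; see also [7]. Lavenant et al. [4] computed the Hessian of $S_\varepsilon$ on the diagonal for positive definite kernels.

Eriksson [1, Theorem 3.1] then settled all three cases for the sign of $\lambda_{\min}(K)$. His converse rests on the Hessian formula for arbitrary symmetric costs. That formula is derived from Legendre duality, the Perron–Frobenius theorem, a choice of gauge, and the inversion of a singular block matrix on a hyperplane. Sylvester's law of inertia transfers its signature to $K$. The zero-locus is treated by a separate argument.

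This leaves two questions about the proof.

1. *Direct Witnesses:* Can a vector with $Q(w)<0$ be converted into a pair with $S_\varepsilon<0$ without differentiating anything?
2. *A Common Mechanism:* Do the zero-locus and the negative curvature along the diagonal come from the same estimate?

The answer to both is yes. The idea is to choose the scaling vectors first and to read off the measures afterwards.

### Overview of Main Results

- **Two-Sided Kernel Bound (Theorem 2.2).** For every symmetric $C$, the divergence lies between two values of $\frac\varepsilon2Q$. One is taken at the difference of the self-scalings, and the other at the difference of the cross-scalings. Both inequalities come from $x\log(x/y)\ge x-y$.

- **The Positivity Trichotomy (Theorem 3.1).** We prove every assertion of [1, Theorem 3.1]. The three equivalences and the description of the zero-locus follow from the two-sided bound by algebra alone. The implicit function theorem is used once, in the last clause of the theorem, and only to know that $S_\varepsilon$ is smooth. The Hessian formula of [1, Theorem 2.3] is neither used nor reproved.

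Several ingredients are borrowed, and we include their proofs. Lemma 2.1(a) is weak duality for entropic transport; its diagonal case corresponds to [2, Proposition 3]. Lemma 2.1(b) is classical matrix scaling [9, 6]. The lower bound is that of [8] and [1], and smoothness in the interior of the simplex is known [5]. The vector pairs $(u+tw,u-tw)$ and $(w_+,w_-)$ appear in [1] for $w\in\ker K$, as does the special case of the upper bound in which $K\succeq0$ and $Ku=Kv$. What we add is the general upper bound, for which we know no earlier reference, and its application to these pairs when $Q(w)<0$.

## 2. Scaling Pairs and the Two-Sided Kernel Bound

The symbol $\odot$ denotes the entrywise product, and $\langle\alpha,\log u\rangle$ is a sum over $\operatorname{supp}\alpha$. Put

$$F(\pi):=\sum_{i,j}\pi_{ij}\log\frac{\pi_{ij}}{K_{ij}},\qquad E(\alpha,\beta):=\min_{\pi\in\Pi(\alpha,\beta)}F(\pi).$$

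The objective in (1) equals $\varepsilon\big(F(\pi)-\langle\alpha,\log\alpha\rangle-\langle\beta,\log\beta\rangle\big)$. The last two terms cancel in (2), so

$$\varepsilon^{-1}S_\varepsilon(\alpha,\beta)=E(\alpha,\beta)-\tfrac12E(\alpha,\alpha)-\tfrac12E(\beta,\beta).\tag{4}$$

For $u,v\in\mathbb R^n_{\ge0}$, say that $(u,v)$ *scales* $(\alpha,\beta)\in\Delta_n\times\Delta_n$ if

$$\alpha=u\odot Kv,\qquad\beta=v\odot Ku.$$

Equivalently, $\operatorname{diag}(u)K\operatorname{diag}(v)\in\Pi(\alpha,\beta)$. In that case $u^\top Kv=1$. Since $K$ has positive entries, we also have $\operatorname{supp}u=\operatorname{supp}\alpha$ and $\operatorname{supp}v=\operatorname{supp}\beta$.

**Lemma 2.1** (Gibbs' inequality and symmetric scaling). *Let $\alpha,\beta\in\Delta_n$.*

(a) *If $u,v\in\mathbb R^n_{\ge0}$ have the same supports as $\alpha,\beta$ respectively, then*

$$E(\alpha,\beta)\ge\langle\alpha,\log u\rangle+\langle\beta,\log v\rangle+1-u^\top Kv.\tag{5}$$

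*If $(u,v)$ scales $(\alpha,\beta)$, then equality holds and $\operatorname{diag}(u)K\operatorname{diag}(v)$ minimizes $F$ on $\Pi(\alpha,\beta)$.*

(b) *Exactly one $u_\alpha\in\mathbb R^n_{\ge0}$ satisfies $u_\alpha\odot Ku_\alpha=\alpha$. In particular, $Q(u_\alpha)=1$.*

*Proof.* *Proof of (a).* Let $\rho_{ij}:=u_iK_{ij}v_j$ and $\pi\in\Pi(\alpha,\beta)$. Both matrices vanish outside $\operatorname{supp}\alpha\times\operatorname{supp}\beta$, and $\rho$ is positive on that set. Summing $x\log(x/y)\ge x-y$ over it gives

$$F(\pi)-\langle\alpha,\log u\rangle-\langle\beta,\log v\rangle=\sum\pi_{ij}\log\frac{\pi_{ij}}{\rho_{ij}}\ge\sum(\pi_{ij}-\rho_{ij})=1-u^\top Kv.$$

If $(u,v)$ scales $(\alpha,\beta)$, the choice $\pi=\rho$ is allowed and gives equality.

*Proof of (b).* A solution must have support $I:=\operatorname{supp}\alpha$. Writing its entries on $I$ as $e^{x_i}$, the equation says that $x\in\mathbb R^I$ is a critical point of

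$$\frac12\sum_{i,j\in I}K_{ij}e^{x_i+x_j}-\sum_{i\in I}\alpha_ix_i.$$

The part $\sum_{i\in I}(\frac12K_{ii}e^{2x_i}-\alpha_ix_i)$ is strictly convex and coercive, and the remaining terms are convex and positive. Hence there is exactly one critical point. $\square$

**Theorem 2.2** (Two-sided kernel bound). *Let $C$ be symmetric and $\varepsilon>0$. For all $\alpha,\beta\in\Delta_n$,*

$$S_\varepsilon(\alpha,\beta)\ge\frac\varepsilon2\,Q(u_\alpha-u_\beta).\tag{6}$$

*If $(u,v)$ scales $(\alpha,\beta)$, then*

$$S_\varepsilon(\alpha,\beta)\le\frac\varepsilon2\,Q(u-v).\tag{7}$$

*Proof.* Apply (5) to the three terms of (4), using the pairs $(u_\alpha,u_\beta)$, $(u_\alpha,u_\alpha)$ and $(u_\beta,u_\beta)$. Equality holds for the two self terms, and the logarithms cancel. Thus

$$\varepsilon^{-1}S_\varepsilon(\alpha,\beta)\ge1-u_\alpha^\top Ku_\beta=\tfrac12Q(u_\alpha-u_\beta).$$

Now use the pairs $(u,v)$, $(u,u)$ and $(v,v)$ instead. This time equality holds for the cross term, and the logarithms cancel again. Thus

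$$\varepsilon^{-1}S_\varepsilon(\alpha,\beta)\le(1-u^\top Kv)-\tfrac12\big(1-Q(u)\big)-\tfrac12\big(1-Q(v)\big)=\tfrac12Q(u-v).\qquad\square$$

No scaling problem has to be solved in order to use (7). For any non-zero $u,v\in\mathbb R^n_{\ge0}$, define

$$T(u,v):=\Big(\frac{u\odot Kv}{u^\top Kv},\ \frac{v\odot Ku}{u^\top Kv}\Big)\in\Delta_n\times\Delta_n.$$

This pair is scaled by $(u,v)/\sqrt{u^\top Kv}$, so

$$S_\varepsilon\big(T(u,v)\big)\le\frac{\varepsilon\,Q(u-v)}{2\,u^\top Kv}.\tag{8}$$

## 3. The Positivity Trichotomy and Flat Zero-Loci

For $w\in\mathbb R^n$, let $w=w_+-w_-$ be its decomposition into positive and negative parts. The following is [1, Theorem 3.1], with explicit witnesses added in part (d).

**Theorem 3.1** (Positivity trichotomy). *Let $C$ be a real symmetric $n\times n$ matrix, $n\ge2$, and let $\varepsilon>0$.*

(a) Lower bound. *Whatever the signature of $K$, we have $S_\varepsilon(\alpha,\beta)\ge\frac\varepsilon2Q(u_\alpha-u_\beta)$ for all $\alpha,\beta\in\Delta_n$.*

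(b) Definite case. *$S_\varepsilon$ is positive at every pair $\alpha\ne\beta$ if and only if $K\succ0$.*

(c) Singular case. *$S_\varepsilon$ is non-negative and vanishes at some pair $\alpha\neq\beta$ if and only if $K\succeq0$ and $\ker K\ne\{0\}$. Whenever $K\succeq0$,*

$$S_\varepsilon(\alpha,\beta)=0\iff u_\alpha-u_\beta\in\ker K.\tag{9}$$

*Suppose $K\succeq0$, and let $w\in\ker K\setminus\{0\}$, $u\in\mathbb R^n_{>0}$ and $\tau:=\min_{w_i\ne0}u_i/|w_i|$. Then $S_\varepsilon$ vanishes on the affine segment*

$$(\alpha_t,\beta_t):=\Big(\frac{(u+tw)\odot Ku}{Q(u)},\ \frac{(u-tw)\odot Ku}{Q(u)}\Big)\in\Delta_n\times\Delta_n,\qquad|t|\le\tau.\tag{10}$$

*Here $\alpha_t,\beta_t\in\Delta_n^+$ for $|t|<\tau$, and $\alpha_t\ne\beta_t$ for $t\ne0$. Also $Z_w:=Q(w_+)=Q(w_-)>0$, and $S_\varepsilon$ vanishes at the pair of disjointly supported measures*

$$(\alpha_w,\beta_w):=\Big(\frac{w_+\odot Kw_+}{Z_w},\ \frac{w_-\odot Kw_-}{Z_w}\Big).\tag{11}$$

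(d) Indefinite case. *$S_\varepsilon$ takes a negative value if and only if $\lambda_{\min}(K)<0$. More precisely, let $Q(w)<0$. Then $S_\varepsilon$ is negative at the disjointly supported pair $T(w_+,w_-)$. Moreover, for every $\mu\in\Delta_n^+$, the vector $\eta:=w\odot Ku_\mu-u_\mu\odot Kw$ lies in $\mathbf 1^\perp$ and satisfies*

$$\frac{d^2}{dt^2}\Big|_{t=0}S_\varepsilon(\mu+t\eta,\mu-t\eta)\le4\varepsilon\,Q(w)<0,\tag{12}$$

*and $S_\varepsilon(\mu+t\eta,\mu-t\eta)<0$ for all sufficiently small $t\ne0$.*

*Proof.* Part (a) is (6).

*Proof of the three equivalences.* Suppose $w\ne0$ and $Q(w)\le0$. Since $K$ has positive entries, $w$ has entries of both signs. Hence $T(w_+,w_-)$ is defined. Its two measures have disjoint supports, and (8) gives

$$S_\varepsilon\big(T(w_+,w_-)\big)\le\frac{\varepsilon\,Q(w)}{2\,w_+^\top Kw_-}.\tag{13}$$

There are three cases.

- If $K\succ0$ and $\alpha\ne\beta$, then $u_\alpha\ne u_\beta$, because $u_\alpha$ determines $\alpha$. So $S_\varepsilon(\alpha,\beta)>0$ by (6).
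- If $K\succeq0$ is singular, then $S_\varepsilon\ge0$ by (6). Taking $w\in\ker K\setminus\{0\}$ in (13) gives an off-diagonal zero.
- If $\lambda_{\min}(K)<0$, then taking any $w$ with $Q(w)<0$ in (13) gives a negative value.

The hypotheses are exhaustive and the conclusions are mutually exclusive. Each implication is therefore an equivalence.

*Proof of the rest of (c).* Let $K\succeq0$, so that $S_\varepsilon\ge0$. If $S_\varepsilon(\alpha,\beta)=0$, then (6) forces $Q(u_\alpha-u_\beta)=0$, and so $u_\alpha-u_\beta\in\ker K$. Conversely, if $Ku_\alpha=Ku_\beta$, then $(u_\alpha,u_\beta)$ scales $(\alpha,\beta)$, and (7) gives $S_\varepsilon(\alpha,\beta)\le0$. This proves (9).

For $w\in\ker K\setminus\{0\}$ we have $K(u\pm tw)=Ku$ and $Kw_+=Kw_-$. In particular, $Q(w_+)=Q(w_-)=w_+^\top Kw_->0$. The pairs (10) and (11) are therefore $T(u+tw,u-tw)$ and $T(w_+,w_-)$, and (8) shows that $S_\varepsilon$ vanishes at both. The claims about positivity and distinctness in (10) hold because $Ku$ has positive entries.

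*Proof of the rest of (d).* We first check that $S_\varepsilon$ is smooth near $(\mu,\mu)$. The couplings of $(\alpha,\beta)$ are the non-negative matrices $\alpha\beta^\top+X$, where $X$ ranges over the linear space of matrices with zero row and column sums. At $(\mu,\mu)$, Lemma 2.1 provides a minimizer of $F$ with positive entries. It yields a critical point of $X\mapsto F(\alpha\beta^\top+X)$. This critical point is non-degenerate, since $\nabla^2F(\pi)$ is diagonal with entries $1/\pi_{ij}>0$. By the implicit function theorem it continues smoothly to nearby $(\alpha,\beta)$, and by convexity it remains a minimizer. So $E$ is smooth near $(\mu,\mu)$, and by (4) so is $S_\varepsilon$.

Because $S_\varepsilon$ is symmetric, its two partial differentials at $(\mu,\mu)$ are equal. Because it vanishes on the diagonal, their sum is zero. Hence $dS_\varepsilon(\mu,\mu)=0$.

Now put $u:=u_\mu\in\mathbb R^n_{>0}$. Symmetry of $K$ gives $\langle\eta,\mathbf 1\rangle=0$ and $(u+tw)^\top K(u-tw)=1-t^2Q(w)$. Expanding the definition of $T$ for small $t$, we get

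$$T(u+tw,u-tw)=(\mu+t\eta,\mu-t\eta)+O(t^2).$$

Within distance $O(|t|)$ of $(\mu,\mu)$, the differential of $S_\varepsilon$ is $O(|t|)$. The $O(t^2)$ error therefore changes $S_\varepsilon$ by $O(|t|^3)$, and (8) yields

$$S_\varepsilon(\mu+t\eta,\mu-t\eta)\le\frac{2\varepsilon\,t^2Q(w)}{1-t^2Q(w)}+O(|t|^3)=2\varepsilon\,Q(w)\,t^2+O(|t|^3).$$

The left side is smooth in $t$ and vanishes at $t=0$ together with its first derivative. This gives (12), as well as negativity for small $t\ne0$. $\square$
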